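# A Barrier Newton Method That Solves the Random Assignment Problem in Polylogarithmically Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $n\times n$ assignment problem with independent costs that are uniform on $(0,1)$ or exponential. We give a method that, with probability $1-O(1/n)$, finds the exact optimum after solving $(\log n)^{O(1)}$ Newton systems. It alternates Newton steps for an entropy barrier with two reductions: it deletes variables of large reduced cost, and it eliminates equations in which only two variables remain. As a consequence, in the real-number model, the problem can be solved in polylogarithmic parallel time with one scan of the cost matrix and $n(\log n)^{O(1)}$ further work. The proof combines the exact law of an optimal basis with a stability theorem for the dual solution. The exponent of the logarithm is large, and nothing is claimed for barrier methods without the reductions.

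**Key Words.** Assignment problem, Barrier function, Newton method, Probabilistic analysis, Parallel algorithm.

## 1. Introduction.

Barrier methods for linear programming take far fewer Newton steps in practice than their worst-case bounds allow. An early record of this is the paper of Iri and Imai [12]. Among their test problems, assignment problems with independent uniform costs stood out for their low iteration counts, and they suggested that on structured problems the count grows like a small power of the size. We prove that, on these assignment problems, a suitably designed barrier method has a count that grows more slowly than every power.

The known bounds are powers of $n$. For costs with $O(\log n)$ digits, the method of Lee and Sidford [15] solves $\tilde O(\sqrt n)$ linear systems. In a random instance only the $O(n\log n)$ cheapest entries matter. On those entries, the method of [8] solves $\tilde O(n^{3/7})$ systems, and that of [3] takes $n^{1/3+o(1)}$ more elaborate steps. The almost-linear-time algorithm [7] takes an almost linear number of successive steps.

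In parallel computation, depth $\tilde O(\sqrt n)$ is known with nearly linear work on dense graphs [5]. Polylogarithmic depth is known through determinants, with much more work [17]. For random costs, Karp [14] gave a sequential algorithm with expected time $O(n^2\log n)$. Salez and Shah [19] showed that belief propagation quickly gives an approximately optimal solution. To our knowledge, no bound $n^{o(1)}$ was known on the number of linear systems needed for an exact solution.

THEOREM 1.1. *Let the costs of an $n\times n$ assignment problem be independent, with a fixed common distribution on $[0,\infty)$ that has density $1+O(x)$ near $x=0$. With probability $1-O(1/n)$, the algorithm of Section 4 returns an optimal assignment and an optimal dual solution after solving $O(\log^{73}n)$ linear systems. Each matrix is a weighted graph Laplacian with $O(n\log n)$ nonzero entries plus a positive multiple of the identity. It suffices to solve each system with relative error $1/10$ in its energy norm.*

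COROLLARY 1.2. *Under the same assumptions, consider a randomized parallel machine with unit-cost real arithmetic, comparisons and exponentials. With probability $1-O(1/n)$ it finds an optimal assignment in depth $(\log n)^{O(1)}$, using $O(n^2)$ work to scan the costs and $n(\log n)^{O(1)}$ further work.*

The maximization problem tested in [12] is covered on replacing each weight $c$ by $1-c$. Our algorithm, however, is not the one tested there. It uses the entropy barrier in place of the multiplicative one, and it reduces the problem between Newton phases.

The difficulty is that nearly optimal assignments differ along very long alternating paths, and the bias caused by a barrier can accumulate along such paths. Multiply the costs by $n$. At accuracy $\Delta$ the relevant paths then have length about $1/\Delta$. However, only about a fraction $\Delta$ of the columns still have three or more candidate rows. The other columns can be eliminated exactly, so that they cause no bias. Our main technical result is that the remaining bias moves the dual solution by at most $\Delta/8$ when the barrier parameter is $\Delta/(\log n)^{O(1)}$. This holds at every scale $\Delta$ that the algorithm visits.

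Several ingredients come from earlier work.

- Bases with two entries in each column go back to Balinski [4]. Scaling with deletion of variables is standard [11].
- The independence of nonbasic costs given the basis is due to Dyer, Frieze and McDiarmid [10].
- Mordant [16] obtained an exact change of variables for a shortest-path dual solution. Proposition 6.1 is of the same kind, and we derive the form that we need.
- The scaling of nearly optimal solutions was predicted by Aldous and Percus [1].
- Second-order matrix scaling with a complexity governed by a maximum-norm radius is due to [2], [9]. Quadratic continuation along a homotopy is used in [6]. See [20] for the entropy barrier on worst-case assignment problems.

Part I (Sections 2–5) is deterministic and analyzes the algorithm on instances that we call regular. Part II (Sections 6–10) shows that random instances are regular.

# Part I. The Method

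## 2. Problem.

Throughout, $n$ is sufficiently large and $\lambda=\lceil C_0\ln n\rceil$, where $C_0$ is a sufficiently large absolute constant. We write $\operatorname{osc}q=\max_i q_i-\min_i q_i$.

Multiply all costs by $n$, and put one column $j_0$ aside. Let $I$ be the set of $n$ rows and $J$ the set of the other $n-1$ columns. Consider the transportation problem

$$\min\sum_{I\times J}c_{ij}x_{ij},\qquad \sum_i x_{ij}=1,\quad \sum_j x_{ij}=1-\frac1n,\quad x\ge0. \tag{2.1}$$

The *slacks* of a dual vector $(u,v)$ are $s_{ij}=c_{ij}-u_i-v_j$.

Call a set $T$ of entries a *tree* if it has two entries in every column and the columns, read as edges between the corresponding rows, form a spanning tree on $I$. For $r\in I$, let $M_r\subset T$ give each column to its endpoint farther from $r$. Then $M_r$ matches $J$ onto $I\setminus\{r\}$.

PROPOSITION 2.1. *The feasible bases of (2.1) are the trees, and all their basic variables are at least $1/n$. Let $T$ be an optimal tree with dual solution $(u,v)$, and let $r$ minimize $c_{ij_0}-u_i$. Then $M_r\cup\{(r,j_0)\}$ is an optimal assignment.*

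PROOF. A basis is a spanning tree of the complete bipartite graph on $I\cup J$, and it has $2n-2$ entries. If it is feasible, no column is a leaf, since no row can receive a whole unit. Hence every column has exactly two entries. Conversely, for a tree the average of the $n$ matchings $M_r$ is feasible and uses every entry.

For the last assertion put $v_{j_0}=c_{rj_0}-u_r$. Then all slacks are nonnegative, and those of the assignment vanish. □

From now on $T$, $u$, $v$ and $s$ refer to an optimal solution of (2.1). By nondegeneracy, $(u,v)$ is unique up to the shift $(u+t,v-t)$.

Fix a scale $\Delta>0$ and put $\tau=\Delta\lambda^{-69}$. A column $j$ is *marked* if it has an entry outside $T$ with $s_{ij}\le\Delta$. Put $\tau_j=\tau$ for marked columns and $\tau_j=0$ for the others.

The instance is *stable at scale $\Delta$* if $\operatorname{osc}(u'-u)\le\Delta/8$ for every set $E$ of entries and every $(u',v')$, with slacks $s'$, that satisfy the following conditions.

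(S1) $\{s\le\Delta/4\}\subset E\subset\{s\le\Delta\}$.

(S2) $s'\ge0$ on $E$.

(S3) For every $r\in I$, the entries of $E$ with $s'_{ij}\le\tau_j$ contain a matching of $J$ onto $I\setminus\{r\}$.

The instance is *regular* if it has the following properties.

(R1) All slacks outside $T$ exceed $n^{-4}$.

(R2) The numbers $u_i$ and $-v_j$ all lie in one interval of length $\lambda$.

(R3) It is stable at every scale $\Delta=4\lambda2^{-k}\ge n^{-4}$, where $k=0,1,\dots$.

## 3. The Reduced Barrier Function and Its Derivatives.

Let $E$ satisfy (S1), so that $T\subset E$. Call a column *active* if it has at least three entries in $E$. Active columns are marked.

The other columns have only their two tree entries in $E$, so they form a forest on $I$. Call its components *groups*, and let $G(i)$ be the group of row $i$. If there are $N$ groups, there are $N-1$ active columns, and their tree entries form a tree on the groups.

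Choose offsets $o_i$ such that $o_a-o_b=c_{aj}-c_{bj}$ whenever an inactive column $j$ joins rows $a$ and $b$. The groups and offsets can be computed from $E$ and the costs, and $u_i-o_i$ is constant on each group.

Suppose that $N\ge2$. Introduce a variable $y_G$ for every group and a variable $y_j$ for every active column. For an entry $e=(i,j)\in E$ in an active column put

$$s_e(y)=c_{ij}-o_i-y_{G(i)}+y_j,\qquad x_e(y)=\exp(-s_e(y)/\mu),\qquad \mu=\Delta\lambda^{-70}.$$

The function that we minimize is

$$\Phi(y)=\mu\sum_e x_e(y)-\Big(1-\frac1N\Big)\sum_G y_G+\sum_j y_j. \tag{3.1}$$

Up to sign, it is the dual objective of the reduced transportation problem with the barrier $\mu\sum_e x_e(\ln x_e-1)$. It does not change when a constant is added to all coordinates. Its derivatives are

$$\frac{\partial\Phi}{\partial y_G}=\sum_{e\text{ at }G}x_e-\Big(1-\frac1N\Big),\qquad \frac{\partial\Phi}{\partial y_j}=1-\sum_{e\text{ at }j}x_e. \tag{3.2}$$

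Its Hessian is the Laplacian with edge weights $x_e/\mu$.

PROPOSITION 3.1. *The function $\Phi$ has a minimizer. If the instance is stable at scale $\Delta$ and $\|\nabla\Phi(y)\|_\infty\le n^{-3}$, then $u'_i=o_i+y_{G(i)}$ satisfies $\operatorname{osc}(u'-u)\le\Delta/8$.*

PROOF. By Proposition 2.1, the tree on the groups carries a feasible flow $\bar x$ for the reduced problem that is positive on all its entries. Up to an additive constant,

$$\Phi(y)=\sum_e\big[\mu x_e(y)+\bar x_e s_e(y)\big].$$

The terms for tree entries tend to infinity with $|s_e|$, and the other terms are positive. The tree is connected, so a minimizer exists.

For the second assertion we verify (S2) and (S3). In an inactive column choose $v'_j$ so that both slacks vanish. In an active column put $v'_j=-y_j-\mu$, so that $s'_e=s_e(y)+\mu$. By (3.2) we have $x_e\le2$, and (S2) follows.

Call $e$ heavy if $x_e\ge n^{-5}$. A heavy entry has $s'_e\le\mu(1+5\ln n)\le\tau$. Let $Y$ be a nonempty set of active columns, and let $Z$ be the set of groups joined to it by heavy entries. Then

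$$|Y|(1-n^{-3})-n^{-3}\le|Z|(1-1/N+n^{-3}),$$

which forces $|Z|>|Y|$. By Hall's theorem, heavy entries match the active columns onto the groups other than $G(r)$, for any given $r$. Each group now has exactly one row that is matched or equal to $r$. The inactive columns of that group can be matched to its other rows. This proves (S3). □

Given a starting point $y^0$ and $\kappa>0$, let $y_\kappa$ be the minimizer of $\Phi(y)+\frac\kappa2\|y-y^0\|_2^2$.

PROPOSITION 3.2. *If $y^*$ minimizes $\Phi$ and $0<\kappa'<\kappa$, then*

$$\kappa\|y_\kappa-y^0\|_\infty\le\|\nabla\Phi(y^0)\|_\infty,\qquad \|y_\kappa-y^0\|_\infty\le2\|y^*-y^0\|_\infty,$$

$$\|y_{\kappa'}-y_\kappa\|_\infty\le(\kappa/\kappa'-1)\,\|y_\kappa-y^0\|_\infty.$$

PROOF. For any weighted Laplacian $L$ we have $\kappa\|z\|_\infty\le\|(L+\kappa)z\|_\infty$, as one sees at a coordinate where $|z|$ is largest. For any two points, $\nabla\Phi(y')-\nabla\Phi(y)=L(y'-y)$, where $L$ is an average of Hessians and hence a Laplacian.

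Since $\nabla\Phi(y_\kappa)=-\kappa(y_\kappa-y^0)$, there are Laplacians $L_1,L_2,L_3$ with

$$(L_1+\kappa)(y_\kappa-y^0)=-\nabla\Phi(y^0),\qquad (L_2+\kappa)(y_\kappa-y^*)=\kappa(y^0-y^*),$$

$$(L_3+\kappa')(y_{\kappa'}-y_\kappa)=(\kappa-\kappa')(y_\kappa-y^0).$$

The three bounds follow. □

## 4. Algorithm.

For a point $\tilde y$, define $\hat\Phi$ by modifying each exponential term of (3.1), viewed as a function of $s_e$. On $|s_e-s_e(\tilde y)|\le\mu/2$ the term is unchanged. Outside that interval it is continued by its quadratic Taylor polynomial at the nearer endpoint. Then, at every $y$,

$$e^{-1/2}\nabla^2\Phi(\tilde y)\preceq\nabla^2\hat\Phi(y)\preceq e^{1/2}\nabla^2\Phi(\tilde y). \tag{4.1}$$

1. **Start.** Keep only the entries $E_0=\{c_{ij}<3\lambda\}$ of $I\times J$. Set $\tilde u=0$ and $\Delta=4\lambda$.

2. **Deletion.** On $E_0$ compute
$$\tilde s_{ij}=c_{ij}-\tilde u_i-\min_{i':(i',j)\in E_0}(c_{i'j}-\tilde u_{i'}).$$
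Let $E$ be the set of entries of $E_0$ with $\tilde s_{ij}\le\Delta/2$.

3. **Elimination.** Form the groups and offsets. If $N=1$, take $E$ as the tree and $o$ as the row duals, output the assignment of Proposition 2.1, and stop.

4. **Newton phase.** Put $y^0_G=\tilde u_i-o_i$ for one row $i$ of each group $G$. Choose $y^0_j$ so that the least $s_e(y^0)$ in column $j$ is zero. Set $\tilde y=y^0$ and $\kappa=8n^2/\mu$. Repeat the following until $\kappa\le n^{-4}/\Delta$.

   (a) Divide $\kappa$ by $1+\mu/(8\Delta)$. Form $\hat\Phi$ and $A=\nabla^2\Phi(\tilde y)+\kappa\,\mathrm{Id}$.

   (b) Starting from $y=\tilde y$, perform $\lambda$ steps
   $$y\leftarrow y-A^{-1}\big[\nabla\hat\Phi(y)+\kappa(y-y^0)\big], \tag{4.2}$$
   and take the result as the new $\tilde y$.

5. **Update.** Set $\tilde u_i=o_i+\tilde y_{G(i)}$, halve $\Delta$, and return to step 2.

The first step in (4.2) is a Newton step. The others reuse its matrix, in the spirit of [12, Section 6.2]. The algorithm reports failure if a step is undefined, if $\Delta<n^{-4}/2$, or if its output is not dual feasible.

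## 5. Convergence.

PROPOSITION 5.1. *On a regular instance the algorithm returns an optimal assignment and an optimal dual solution after $O(\lambda^{73})$ steps (4.2). This remains true if every step is computed with relative error $1/10$ in the norm $\|z\|_A=(z^{\mathrm T}Az)^{1/2}$. All the matrices $A$ have condition number $n^{O(1)}$.*

PROOF. We show by induction that

$$\operatorname{osc}(\tilde u-u)\le\Delta/4 \tag{5.1}$$

at step 2. Initially this follows from (R2).

By (R2), the set $E_0$ contains all entries with $s_{ij}\le\lambda$. By (5.1), $|\tilde s_{ij}-s_{ij}|\le\Delta/4$ on $E_0$. Hence $E$ satisfies (S1). If $N=1$, then $E=T$ and the output is correct. By (R1), this happens at the latest when $\Delta\le n^{-4}$.

Suppose that $N\ge2$, and let $y^*$ minimize $\Phi$. By Proposition 3.1 and (5.1), we can shift $y^*$ so that $|y^*_G-y^0_G|\le\Delta/4$ for all groups. By (3.2), the least slack $s_e(y^*)$ in each active column lies in $[0,\mu\ln n]$. Therefore $\|y^*-y^0\|_\infty\le\Delta/2$. Also $x_e(y^0)\le1$, so $\|\nabla\Phi(y^0)\|_\infty\le n^2$. Proposition 3.2 gives

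$$\|y_\kappa-y^0\|_\infty\le\min\{\Delta,\ n^2/\kappa\}. \tag{5.2}$$

Thus the initial $y_\kappa$ is within $\mu/8$ of $y^0$ in the maximum norm. By the last bound of Proposition 3.2, successive points $y_\kappa$ are within $\mu/8$ of each other.

Suppose that $\tilde y$ is within $\mu/8$ of the old $y_\kappa$. It is then within $\mu/4$ of the new one. So $\nabla\hat\Phi=\nabla\Phi$ at the new $y_\kappa$, which is therefore the fixed point of (4.2).

Let $z=y-y_\kappa$, and let $d$ be the exact vector subtracted in (4.2). By (4.1),

$$\|z-d\|_A\le0.65\|z\|_A,\qquad \|d\|_A\le1.65\|z\|_A.$$

An inexact step therefore multiplies $\|z\|_A$ by at most $0.82$.

By (3.2) and (5.2) we have $x_e(y_\kappa)\le1+n^2$, and hence $x_e(\tilde y)=O(n^2)$. Since $\kappa\ge n^{-4}/(2\Delta)$, the condition number of $A$ is $n^{O(1)}$. For large $C_0$, the $\lambda$ steps thus end within $n^{-10}\mu$ of $y_\kappa$ in the maximum norm. This completes the induction inside step 4.

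For the last $\kappa$, (5.2) gives $\|\nabla\Phi(y_\kappa)\|_\infty\le n^{-4}$, and so $\|\nabla\Phi(\tilde y)\|_\infty\le n^{-3}$. Proposition 3.1 now gives (5.1) for the halved scale.

There are $O(\lambda)$ scales, $O(\lambda^{71})$ values of $\kappa$ for each scale, and $\lambda$ steps for each value. □

# Part II. The Random Problem

In Sections 6–9 the scaled costs are exponential with mean $n$. An event is *likely* if it fails with probability at most $n^{O(1)}e^{-\Omega(\lambda)}$, where the constants do not depend on $C_0$. An intersection of polynomially many such events is likely.

## 6. The Law of the Optimal Tree.

Almost surely the optimal tree $T$ is unique. List the rows and columns in decreasing order of the $2n-1$ numbers $u_i$ and $-v_j$, and call this list the *order*. Let $d_j$ be the number of rows that precede column $j$.

Since $u_i+v_j=c_{ij}>0$ on $T$, every column is preceded by its two rows. So the first element of the order is a row $\rho$. Root $T$ at $\rho$. For a row $b\ne\rho$, let $p(b)$ be its parent and $m(b)$ the column joining $b$ to $p(b)$.

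We compare the order and the tree with the following *auxiliary model*.

- Choose a row $\rho$ and a bijection $m:I\setminus\{\rho\}\to J$ uniformly.
- Give $\rho$ the time $0$. For $b\ne\rho$, give row $b$ the time $\alpha_b$ and column $m(b)$ the time $\alpha_b+\xi_b$. All $\alpha_b$ and $\xi_b$ are independent exponentials of mean $1$. Order the rows and columns by increasing time.
- Independently for each $b\ne\rho$, choose $p(b)$ uniformly among the rows that precede $m(b)$.

In this model the map $p$ may have cycles, including fixed points.

PROPOSITION 6.1. (a) *Given $(T,u,v)$, the slacks outside $T$ are independent, and $s_{ij}-\max\{0,-u_i-v_j\}$ is exponential with mean $n$.*

(b) *Any event determined by the order, $m$ and $p$ has probability at most $n$ times its probability in the auxiliary model.*

(c) *Property* (R2) *is likely.*

PROOF. Fix a tree $T$. Its costs determine $(u,v)$, up to the shift, by a unimodular linear map. The tree is optimal exactly when $c_{ij}\ge u_i+v_j$ outside $T$. Part (a) follows from the lack of memory of the exponential law.

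The same description shows that $(T,u,v)$ has density

$$n^{-(2n-2)}\exp\Big(-\frac1n\sum_{i,j}(u_i+v_j)_+\Big) \tag{6.1}$$

on the set where every column is preceded by its two rows.

Fix such an order, and use the $2n-2$ gaps between consecutive numbers as coordinates. This change is also unimodular. Suppose that $k$ rows and $l$ columns precede a gap. The gap then occurs $k(n-1-l)$ times in the sum in (6.1). So, given the order and the tree, the gaps are independent exponentials with means $n/[k(n-1-l)]$. The probability of the order and the tree is

$$\prod_{\text{gaps}}\frac1{k(n-1-l)}=\frac1{(n-1)!}\ \prod_{j\in J}\frac1{d_j}\ \prod_{\text{gaps}}\frac1{n-1-l}. \tag{6.2}$$

Here we used that $k$ runs through $1,\dots,n-1$ on the gaps just before rows, and that $k=d_j$ on the gap just before column $j$.

In the auxiliary model, $n-1-l$ exponential clocks are running after $l$ columns have appeared. Each is equally likely to ring next. So the same order, $m$ and $p$ have the probability (6.2) with $n!$ in place of $(n-1)!$. This proves (b).

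The $l$ columns before a gap form a forest on the $k$ rows before it, so $l\le k-1$. Hence the mean $\theta$ of the gap satisfies

$$\theta\le\frac1k+\frac1{n-1-l}\le2.$$

For gaps just before rows use $n-1-l\ge n-k$, and for gaps just before columns use $k\ge l+1$. This shows that the means sum to at most $4(1+\ln n)$.

Let $W$ be the sum of the gaps. Since $(1-\theta/4)^{-1}\le e^{\theta/2}$, we obtain $\mathbf E\,e^{W/4}\le e^2n^2$. Markov's inequality proves (c). □

## 7. The Shape of the Tree.

Call a row *good* if it is one of the first $\lceil n/2\rceil$ rows in the order. Call a column *good* if all good rows precede it. Put

$$D_\ell(h)=\{a:\ p^k(a)=h\text{ for some }0\le k<\ell\}.$$

PROPOSITION 7.1. *It is likely that the following hold for all rows $a,h$ and all positive integers $k,\ell\le n$.*

(a) $|D_{2\ell}(h)|\le\lambda^4\ell^2$.

(b) *If $k\ge\lambda$ and $a,p(a),\dots,p^k(a)$ are distinct, then for at least $k/12$ indices $0\le i<k$ both the column $m(p^i(a))$ and the row $p^{i+1}(a)$ are good.*

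(c) *If $\ell\ge\lambda^4$ and $a,p(a),\dots,p^\ell(a)=h$ are distinct, then $D_\ell(h)$ contains at least $\ell^2/\lambda^6$ good rows.*

PROOF. By Proposition 6.1(b) we may work in the auxiliary model. It is likely that at least half of the rows have time at most $1$. It is also likely that the uniform points $1-e^{-\alpha_b}$ cut $[0,1]$ into intervals of length at most $\lambda/n$. Condition on $\rho$, on $m$, and on row times with these two properties.

The pairs $(\xi_b,p(b))$ are then independent, and

$$\mathbf P\{p(b)=a\}\le\frac{\lambda^2}n\quad\text{for every row }a, \tag{7.1}$$

$$\mathbf P\{m(b)\text{ is good},\ p(b)=a\}\ge\frac1{3n}\quad\text{for every good row }a. \tag{7.2}$$

Indeed, $d_{m(b)}$ is at least the number of rows with time at most $\xi_b$, and that number takes each value with probability at most $\lambda/n$. Thus $\mathbf E[1/d_{m(b)}]\le(\lambda/n)\sum_{k\le n}1/k$, which gives (7.1). For (7.2), note that $m(b)$ is good whenever $\xi_b\ge1$.

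Below we reveal the pair of a row only when we follow $p$ from that row.

(a) Expand $\mathbf E|D_{2\ell}(h)|^\lambda$ as a sum over rows $a_1,\dots,a_\lambda$. Start with $S=\{h\}$. Follow each $a_i$ in turn until it enters $S$, and then add its path to $S$.

If $a_1,\dots,a_{i-1}\in D_{2\ell}(h)$, then $|S|\le2\ell i$. For $a_i$ to lie in $D_{2\ell}(h)$, it must lie in $S$ or enter $S$ within $2\ell$ steps, each taken from a new row. By (7.1), the sum over $a_i$ of this conditional probability is at most

$$|S|(1+2\ell\lambda^2)\le6\ell^2\lambda^3.$$

So the moment is at most $(6\ell^2\lambda^3)^\lambda$, and Markov's inequality proves (a).

(b) By (7.2), each step from a new row has the stated property with conditional probability at least $1/6$. Chernoff's bound gives failure probability at most $e^{-k/48}$.

(c) First take $k=\lceil\sqrt{n\lambda}\rceil$. Once a path has visited $k/12$ good rows, (7.2) shows that it makes $k$ more steps without repetition with probability at most $e^{-k^2/(36n)}$. In view of (b), we may therefore assume that $\ell\le3\sqrt{n\lambda}$.

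Reveal the path from $a$ to $h$. By (b), we need only consider paths that contain a set $\Gamma$ of at least $\ell/25$ good rows within $\ell/2$ steps of $h$. Put

$$t=\lfloor\ell/\lambda^4\rfloor,\qquad R=\lfloor n/(\lambda^3t^2)\rfloor.$$

Both are positive integers.

Make $R$ trials. Each trial starts at an independent uniform good row and follows $p$ for at most $t$ steps. It stops on meeting the set $S$ consisting of $\rho$, the revealed path, and all rows visited earlier. Throughout, $|S|\le\ell+2+2Rt$. By (7.1), the conditional probability that a trial meets $S$ is at most

$$3t(\ell+2+2Rt)\lambda^2/n\le60/\lambda\le1/2.$$

Thus each of its $t$ steps is taken with probability at least $1/2$. By (7.2), the trial ends in $\Gamma$ with conditional probability at least $t\ell/(150n)$. In that case its starting row belongs to $D_\ell(h)$. So the probability that no starting row belongs to $D_\ell(h)$ is at most

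$$\exp\big(-Rt\ell/(150n)\big)\le e^{-\lambda/300}.$$

On the other hand, the starting rows are independent of $p$. If $D_\ell(h)$ has fewer than $\ell^2/\lambda^6$ good rows, they all miss it with probability at least $1-2R\ell^2/(n\lambda^6)\ge1/2$. Hence $D_\ell(h)$ has so few good rows with probability at most $2e^{-\lambda/300}$. □

## 8. Hubs and Routes.

Condition on $(T,u,v)$ with the properties in Proposition 7.1. Fix a scale $\Delta\in[n^{-4},4\lambda]$ and put

$$\ell=\lceil\lambda^{25}/\Delta\rceil,\qquad K=\lambda^{26},\qquad \delta_0=\lambda^{22}/\ell.$$

Then $\ell\ge\lambda^{24}/4$, $\ell\Delta\le2\lambda^{25}$, and $\delta_0\le\Delta\lambda^{-3}$.

We identify a row $b\ne\rho$ with its column $m(b)$ in subscripts, and we call $b$ marked if $m(b)$ is marked. Put $\tau_\rho=0$.

Form the complete directed graph on $I$. For $b\neq\rho$, the arc $(a,b)$ has length $s_{ab}$. Every arc into $\rho$ has length $s_{a\rho}=0$. The tree arcs $(p(b),b)$ also have length zero, and $s_{bb}=0$. A *downward path* is a path made of tree arcs. An *extra arc* is an arc that is neither a tree arc nor an arc into $\rho$. By Proposition 6.1(a), the lengths of the extra arcs are independent and have densities at most $1/n$.

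A *hub* is a row whose depth is a positive multiple of $\ell$ and which has a descendant at distance $\ell$. Let $\mathcal H$ be the set of hubs. Three facts follow directly from this definition.

- The sets $D_\ell(h)$, $h\in\mathcal H$, are disjoint.
- A downward path without a hub has at most $2\ell$ rows.
- Every row lies in $D_{2\ell}(h)$ for some $h\in\mathcal H\cup\{\rho\}$.

PROPOSITION 8.1. *The following are likely.*

(a) *Every downward path with at most $2\ell$ rows has at most $K$ marked rows.*

(b) *Every simple directed path $Q$ without a hub satisfies*

$$\sum_{b\in Q}\tau_b-\operatorname{length}(Q)\le2\lambda K\tau.$$

PROOF. Rows are marked independently, each with probability at most $\Delta$. Since $2\ell\Delta\le4\lambda^{25}$, part (a) follows from Chernoff's bound.

For (b), first consider paths without an arc into $\rho$. Such a path with $k$ extra arcs consists of $k+1$ downward paths. Each of them is determined by its last row and its number of rows, so there are at most $(2\ell n)^{k+1}$ such paths. By (a), each has $\sum\tau_b\le(k+1)K\tau$.

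The $k$ extra arcs have total length at most $z$ with probability at most $(z/n)^k/k!$. For $k\ge1$, the expected number of these paths with length at most $(k+1)K\tau$ is therefore at most

$$2\ell n\,(4e\,\ell K\tau)^k\le2\ell n\,2^{-k}.$$

So it is likely that none exists with $k\ge\lambda$. Then the expression in (b) is at most $\lambda K\tau$ for every path without an arc into $\rho$.

A simple path enters $\rho$ at most once. Splitting it there proves (b). □

A *short walk* consists of at most two downward paths, each with at most $2\ell$ rows, joined at a common row or by one arc of length at most $\delta_0$.

PROPOSITION 8.2. *If $\mathcal H\ne\emptyset$, it is likely that there is a family of short walks between hubs, called routes, with the following properties.*

(a) *At most $2\lambda$ routes start at any hub, and at most $2\lambda$ end at any hub.*

(b) *Every row lies on at most $3\lambda^{11}$ routes.*

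(c) *For every $X\subset\mathcal H$, at least $\frac\lambda4\min\{|X|,|\mathcal H\setminus X|\}$ routes lead from $X$ to $\mathcal H\setminus X$.*

PROOF. By Proposition 7.1(a), $(|\mathcal H|+1)\lambda^4\ell^2\ge n$. Hence $|\mathcal H|\ge n/(2\lambda^4\ell^2)$.

By Proposition 7.1(c), for each hub we can choose a set $D'(h)\subset D_\ell(h)$ of $z_1=\lceil\ell^2/\lambda^6\rceil$ good rows.

Let $U(h)=\{h,p(h),\dots,p^{\ell-1}(h)\}$. If $b\in U(h)$, then $D_\ell(h)\subset D_{2\ell}(b)$. So each row belongs to at most $\lambda^{10}$ of the sets $U(h)$. By Proposition 7.1(b), each $U(h)$ has at least $\ell/12$ rows whose columns are good. Hall's theorem gives disjoint sets $U'(h)\subset U(h)$ of such rows, each of size

$$z_2=\lfloor\ell/(12\lambda^{10})\rfloor\ge\ell/(24\lambda^{10}).$$

Consider a pair $(a,b)\in D'(h)\times U'(h')$. Row $a$ precedes column $m(b)$. By Proposition 6.1(a), the events $s_{ab}\le\delta_0$ are independent over all such pairs, and each has probability at least

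$$\frac{\delta_0}{2n}\ \ge\ \frac{48\lambda^{21}}{n\ell}\ \ge\ \pi,\qquad\text{where }\pi=\frac{\lambda}{|\mathcal H|z_1z_2}.$$

For a tree entry the probability is $1$. Using auxiliary randomness, select each pair independently with probability exactly $\pi$, in such a way that selected pairs have $s_{ab}\le\delta_0$. The route of a selected pair goes down from $h$ to $a$, passes to $b$, and goes down to $h'$.

The number of routes that start at a given hub is binomial with mean $\lambda$. The same holds for the number that end there. This gives (a).

A row lies in at most one set $D_\ell(h)$ and in at most $\lambda^{10}$ sets $U(h')$. So (b) follows from (a).

Finally let $k=\min\{|X|,|\mathcal H\setminus X|\}\ge1$. The count in (c) is binomial with mean at least $\lambda k/2$. It is less than $\lambda k/4$ with probability at most $e^{-\lambda k/16}$. There are at most $2n^k$ such sets $X$, and (c) follows. □

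## 9. Stability of the Dual Solution.

The error $u'-u$ can fall sharply along a route only at a row where the perturbed matching differs from the optimal one. On the alternating cycle through that row, the error must rise again, and it can rise only slowly. Each sharp fall therefore accounts for many hubs. This leaves too few sharp falls to block the routes.

PROPOSITION 9.1. *If the conclusions of Propositions 8.1 and 8.2 hold, the instance is stable at scale $\Delta$.*

PROOF. Let $E$, $u'$ and $v'$ satisfy (S1)–(S3). Put

$$\delta_1=3\lambda K\tau,\qquad \delta_2=\lambda^{11}\delta_1,\qquad \delta_3=\delta_0+(2K+1)\delta_2,\qquad \delta_4=\delta_1+\delta_2+\delta_3.$$

Since $\tau=\Delta\lambda^{-69}$, we have $\delta_4\le2\Delta\lambda^{-3}$.

*Step 1: short walks.* Let $q=u'-u$, and let $r$ maximize $q$. Put $w_b=v_b-v'_b$ for $b\ne\rho$, and $w_\rho=q_r$. For $b\neq\rho$ we have $s'_{ab}=s_{ab}-q_a+w_b$.

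Define the *drop* at $b$ as $g_b=w_b-q_b$. By (S1), (S2) and the choice of $r$,

$$g_b\ge0,\qquad w_b\ge q_a-s_{ab}\quad\text{whenever }s_{ab}\le\delta_0. \tag{9.1}$$

If $b\ne\rho$ is unmarked, its column has only its two tree entries in $E$. Applying (S3) with the row $p(b)$ omitted shows that $g_b=0$.

Call $b$ *steep* if $g_b>\delta_2$. Call a short walk *blocked* if it visits a steep row after its start. After its start, a short walk makes at most $2K+1$ visits to rows with positive drop. Summing (9.1) along a short walk from $a$ to $a'$ gives the following.

(W1) If the walk is not blocked, then $q_{a'}\ge q_a-\delta_3$.

(W2) If it is blocked, its first steep row $b$ after the start has $w_b\ge q_a-\delta_3$, and its last steep row $b'$ has $q_{b'}\le q_{a'}+\delta_3$.

*Step 2: alternating cycles.* Take the matching in (S3) that omits $r$. Put $\sigma(a)=b$ if it gives column $m(b)$ to row $a$, and put $\sigma(r)=\rho$. Then $\sigma$ is a permutation of $I$, and

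$$q_b+g_b\le q_a+\tau_b-s_{ab}\qquad\text{for }b=\sigma(a). \tag{9.2}$$

Sum (9.2) around a cycle of $\sigma$ without a hub. By Proposition 8.1(b), the total drop on the cycle is at most $\delta_1$. So the cycle has no steep row.

Cut the other cycles into *passages* $b_0,b_1,\dots,b_k$, where $h=b_0$ and $h'=b_k$ are consecutive hubs, possibly equal. Each hub begins one passage and ends one passage. For $0\le i\le j\le k$,

$$q_{b_j}+\sum_{i<l\le j}g_{b_l}\le q_{b_i}+\delta_1. \tag{9.3}$$

To see this, sum (9.2), apply Proposition 8.1(b) to $b_{i+1},\dots,b_{j-1}$, and allow one more $\tau$ for $b_j$.

*Step 3: counting steep rows.* Put

$$X(t)=\{h\in\mathcal H:q_h\ge t\},\qquad Y(t)=\{h\in\mathcal H:q_h\le t\}.$$

We claim that, for every real $t$,

$$\#\{b\text{ steep}:w_b\ge t\}\le\lambda^{-11}|X(t-\delta_1-\delta_2)|, \tag{9.4}$$

$$\#\{b\text{ steep}:q_b\le t\}\le\lambda^{-11}|Y(t+\delta_1+\delta_2)|. \tag{9.5}$$

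For (9.4), let $\phi(z)=(z-t+\delta_2)_+$. In a given passage, let $B$ be the number of steep rows $b$ among $b_1,\dots,b_k$ with $w_b\ge t$. We show that

$$B\delta_2\le\phi(q_h)-\phi(q_{h'})+\delta_1\,\mathbf 1\{q_h\ge t-\delta_1-\delta_2\}. \tag{9.6}$$

By (9.3),

$$q_{h'}\le q_h+\delta_1-B\delta_2. \tag{9.7}$$

This proves (9.6) when $B=0$. When $B\ge1$, apply (9.3) from $h$ to the last of the $B$ rows. It shows that the right side of (9.7) is at least $t-\delta_2$. In particular $q_h>t-\delta_2$. Hence $\phi(q_{h'})\le\phi(q_h)+\delta_1-B\delta_2$, and (9.6) holds again.

Sum (9.6) over all passages. The terms in $\phi$ cancel, and (9.4) follows.

For (9.5), let $\psi(z)=(t+\delta_2-z)_+$, and let $B$ count the steep rows $b$ among $b_1,\dots,b_k$ with $q_b\le t$. Inequality (9.7) still holds. When $B\ge1$, apply (9.3) from the first of these rows to $h'$. This gives $q_{h'}-\delta_1+B\delta_2\le t+\delta_2$. As before, in both cases we obtain

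$$B\delta_2\le\psi(q_{h'})-\psi(q_h)+\delta_1\,\mathbf 1\{q_{h'}\le t+\delta_1+\delta_2\}.$$

Summation proves (9.5).

*Step 4: hubs near the extreme values.* Let $r'$ minimize $q$.

If there is no hub, then there is no steep row, and the walk from $r$ to $\rho$ and down to $r'$ is short. By (W1), $\operatorname{osc}q\le\delta_3$, and we are done.

Otherwise there is a hub of depth $\ell$, and the walk from $r$ through $\rho$ to that hub is short. By (W1), or by (W2) and (9.4), the set $X(q_r-\delta_4)$ is nonempty.

There is also a short walk from some hub to $r'$, either downward or through $\rho$. By (W1), or by (W2) and (9.5), the set $Y(q_{r'}+\delta_4)$ is nonempty.

*Step 5: expansion.* Suppose that $x=|X(t)|\le|\mathcal H|/2$, and put $x'=|X(t-\delta_4)|$. At least $\lambda x/4$ routes leave $X(t)$.

By (W1), those that are not blocked end in $X(t-\delta_4)\setminus X(t)$. There are at most $2\lambda(x'-x)$ of them.

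By (W2), each blocked one contains a steep row $b$ with $w_b\ge t-\delta_3$. By (9.4) and Proposition 8.2(b), there are at most $3x'$ of them. Thus

$$\lambda x/4\le2\lambda(x'-x)+3x',$$

which gives $x'\ge1.1\,x$.

The same count for the routes entering $Y(t)$, with (9.5) in place of (9.4), gives $|Y(t+\delta_4)|\ge1.1\,|Y(t)|$ whenever $|Y(t)|\le|\mathcal H|/2$.

Since $1.1^\lambda>n$, each of the sets $X(q_r-(\lambda+1)\delta_4)$ and $Y(q_{r'}+(\lambda+1)\delta_4)$ contains more than half of the hubs. So they intersect, and

$$\operatorname{osc}q\le2(\lambda+1)\delta_4\le\Delta/8.\qquad\square$$

## 10. Proof of the Main Results.

PROOF OF THEOREM 1.1. First let the costs be exponential. By Proposition 6.1(a), property (R1) fails with probability at most $n^2\cdot n^{-4}/n=n^{-3}$. Property (R2) is likely by Proposition 6.1(c). Property (R3) is likely by Sections 7–9, applied to $O(\log n)$ scales. For large $C_0$, the instance is therefore regular with probability $1-O(n^{-3})$.

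Regularity depends only on the truncated costs $\min\{c_{ij},6\lambda\}$. Indeed, in a regular instance every entry of cost at least $6\lambda$ has slack at least $5\lambda$. Changing such costs within $[6\lambda,\infty)$ affects neither $(T,u,v)$ nor (R1)–(R3).

Now take any distribution allowed in the theorem, and compare the law of one truncated scaled cost with the exponential case. On $[0,6\lambda)$, which has probability $O(\lambda/n)$, the likelihood ratio is $1+O(\lambda/n)$. At the atom $6\lambda$ it is $1+O(\lambda^2/n^2)$. The ratio has mean $1$, so its second moment is $1+O(\lambda^3/n^3)$.

The likelihood ratio of the whole truncated matrix thus has second moment at most $2$. By the Cauchy–Schwarz inequality, the instance fails to be regular with probability $O(n^{-3/2})$.

Chernoff's bound gives $|E_0|=O(n\log n)$ except with exponentially small probability. The theorem now follows from Proposition 5.1. □

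PROOF OF COROLLARY 1.2. We use the following theorem of Peng and Spielman [18]. A symmetric diagonally dominant system with $M$ nonzero entries and condition number $\chi$ can be solved to relative error $\varepsilon$ in the energy norm by a randomized algorithm. Its depth is polylogarithmic in $M$, $\chi$ and $1/\varepsilon$, and its work is $M$ times such a factor.

Here $M=O(n\log n)$ and $\chi=n^{O(1)}$. Taking $\varepsilon$ polynomially small allows us to certify the required accuracy from the residual. So $O(\log n)$ repetitions make the solver's failure probability at most $n^{-3}$.

The remaining operations are sums and minima over $E_0$, together with components, rooting and path sums in a forest. All of them have polylogarithmic depth and nearly linear work [13]. Dual feasibility outside $E_0$ is certified by $\max u+\max v\le3\lambda$, which holds by (R2). □

## 11. Some Remarks and Conclusions.

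*11.1. Sparse graphs.* Suppose that each entry is present independently with probability $\pi\ge6\lambda/n$, and that present entries have uniform costs. Scale the costs by $n\pi$ and give absent entries infinite cost. The truncated costs then have exactly the law of the uniform case in Section 10. So Theorem 1.1 holds for these random bipartite graphs, and the work in Corollary 1.2 is nearly linear in the number of edges.

*11.2. The role of elimination.* Elimination is what permits $\tau_j=0$ on unmarked columns in (S3). Without it, Proposition 8.1 would have to count about $\ell$ rows on each downward path in place of $K$. Our argument would then give only a power of $n$.

*11.3. What remains open.* We have not optimized the exponent $73$, and the bound says nothing about problems of practical size. We have not analyzed rounding errors other than those in the linear solves. It also remains open whether the algorithm of [12], or any logarithmic barrier method without reductions, takes $n^{o(1)}$ iterations on these instances.
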